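# A Multimodal Logic without Kripke Frames That Embeds Faithfully in Choice-Free Simple Type Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a consistent, finitely axiomatized, coNP-complete propositional logic with five boxes that has no Kripke frames in ZFC. The embedding of Benzmüller and Paulson into simple type theory, with Henkin semantics and without choice, is nevertheless sound and complete for it. With choice, the embedded axioms are inconsistent. Over ZF, the Kripke incompleteness of this logic is equivalent to the axiom of choice, and the same holds for a monomodal variant. The example is extremal: an extension of type theory that is stable under changes of the type of worlds is unsound for it exactly when it yields every propositional modal consequence that choice yields.

## 1 Motivation

A normal modal logic can be handed to a higher-order prover by reading its formulas as predicates on worlds and asserting its axioms for all such predicates. Benzmüller and Paulson [1] study this embedding for simple type theory (STT) with Henkin semantics. Among the provers they propose are Isabelle/HOL and HOL, which have choice built in. The Henkin models of their theorems need not satisfy choice.

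For a Kripke complete propositional logic this difference is harmless, because a Kripke countermodel gives a standard model of STT. Later faithfulness results [2, 4] also start from Kripke semantics. The familiar incomplete logics, beginning with Thomason's tense logic without frames [17], behave in the opposite way. Van Benthem [5] observed that their incompleteness proofs typically derive a non-theorem in a weak second-order calculus with choice, and he gave an example that needs no choice. Holliday and Litak [10] showed that much weaker calculi suffice for his example. All this suggests that, for finitely axiomatized logics, the embedding reaches exactly as far as Kripke completeness, with or without choice.

We show that it reaches further. We give an explicit finitely axiomatized logic $\Lambda$ with the following properties.

- The embedding into STT is sound and complete for $\Lambda$. Once choice is added, the embedded axioms imply every formula (Theorem 1).
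- ZF proves that $\Lambda$ is Kripke incomplete if and only if the axiom of choice holds (Theorem 2).
- No propositional modal consequence needs more choice than the refutation of $\Lambda$ does. This identifies the stable extensions of STT (Definition 4) for which the embedding of $\Lambda$ stays sound (Theorem 3).
- $\Lambda$ is coNP-complete. It has a monomodal variant for which choice again destroys soundness and is again equivalent to incompleteness (Theorem 4).

Choice is known to matter in correspondence theory. It is used in the first-order description of the transitive McKinsey frames [6], and Jeřábek [12] showed that ZF does not prove the usual description of the frames of Grzegorczyk's logic. Those logics have the finite model property, so neither their completeness nor their frame consequences depend on choice. We know of no earlier finitely axiomatized logic whose incompleteness is equivalent to choice.

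Our use of well-orderings and membership modalities comes from the encodings of second-order logic by Thomason [19] and Kracht [13]. The additional task here is to refute *every* non-theorem on a frame.

Our axioms and goals are universally closed propositional formulas. For arbitrary propositional quantification, the soundness theorem of [1] needs a further hypothesis on the propositional domain [3]. We do not use that theorem.

Section 2 fixes notation and Section 3 defines $\Lambda$. Section 4 proves soundness and completeness. Section 5 treats extensions of STT, and Section 6 the monomodal case.

## 2 Preliminaries

### 2.1 Simple Type Theory

As in [1], STT has base types $o$, $\iota$ and $\mu$ (worlds) and primitive equality. A Henkin model $H$ has domains $D_\alpha$ in which every term denotes. Infinity, description and choice are not assumed. We write $\mathsf{AC}$ for the set of sentences
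$$\exists F_{(\alpha\to o)\to\alpha}\,\forall P_{\alpha\to o}\,\big((\exists X\,PX)\to P(FP)\big),$$
one for each type $\alpha$.

An *internal set* of $H$ is an element of some $D_{\alpha\to o}$. Finite sets, and products, disjoint unions and power sets of internal sets, are represented at higher types in the usual way. A function is internal if its graph is. To argue *inside* $H$ is to let all sets and functions range over internal ones.

Let $U,W$ be nonempty internal sets. Interpret $\iota$ by $U$, $\mu$ by $W$, and each function type by the set of all internal functions between the corresponding domains. The graph of each $\lambda$-term is definable in $H$, so this is a Henkin model $H[U,W]$. We write $H[W]$ for $H[D_\iota,W]$.

Our metatheory is ZFC. The lemmas marked $(*)$ use no choice, and their proofs can be read both in ZF and inside any Henkin model. Besides comprehension and the operations above, they use only these standard facts, which hold in both settings:

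- well-orderings are comparable and admit recursion with values in a given set;
- for each set $Z$, some well-ordered set does not inject into $Z$ (Hartogs);
- $Z$ is well-orderable if and only if its nonempty subsets have a choice function (Zermelo).

The following principle is central.

> **PW.** The power set of every well-orderable set is well-orderable.

In a Henkin model, PW refers to internal sets of all types. It follows from $\mathsf{AC}$. We use two results from set theory.

- **(Rubin; see [11, Ch. 9].)** ZF proves that PW is equivalent to the axiom of choice.
- **(Cohen [8].)** Every finite fragment of ZF has a countable transitive model in which choice fails. One may require in addition either dependent choice [11, Ch. 8] or the Boolean prime ideal theorem [9].

**Lemma 1.** *There is a Henkin model in which PW fails. It can be chosen to satisfy infinity, description, and either dependent choice or the prime ideal theorem at all types.*

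**Proof:** Take a model $\mathfrak M$ as above for a sufficiently large fragment. By Rubin's theorem, $\mathfrak M$ has an infinite ordinal $\lambda$ whose power set it cannot well-order. Put $D_\iota=D_\mu=\lambda$, and let $D_{\alpha\to\beta}$ consist of the functions from $D_\alpha$ to $D_\beta$ that lie in $\mathfrak M$. $\Box$

### 2.2 Multimodal Logics and Their Embedding

Formulas are built from countably many variables by $\bot,\neg,\vee$ and finitely many diamonds $\Diamond_r$. As usual, $\Box_r=\neg\Diamond_r\neg$. A *frame* is a nonempty set with one relation $R_r$ for each $r$. It *validates* a formula that is true at all points under all valuations.

The least normal logic containing $\Gamma$ is denoted by $\mathbf K\oplus\Gamma$. A logic is *Kripke complete* if each non-theorem is refuted on a frame that validates the logic. For canonical models, Sahlqvist formulas and bounded morphisms, see [7].

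The embedding of [1] reads formulas as terms of type $\mu\to o$. The connectives act pointwise, and $\Diamond_r\varphi$ amounts to $\lambda w\,\exists v\,(r\,w\,v\wedge\varphi\,v)$. For $\varphi$ with variables $\bar p$, let $\lfloor\varphi\rfloor$ be the sentence $\mathrm{valid}\,(\forall\bar p\,\varphi)$. It says, inside $H$, that the frame on $D_\mu$ given by the constants $r$ validates $\varphi$.

**Definition 1 (Soundness and completeness).** Let $T$ be a set of STT sentences without non-logical constants. We write $\Gamma\models^T\varphi$ if $\lfloor\varphi\rfloor$ holds in every Henkin model of $T\cup\{\lfloor\gamma\rfloor:\gamma\in\Gamma\}$.

The embedding into $T$ is *sound* for $\mathbf K\oplus\Gamma$ if $\Gamma\models^T\varphi$ implies $\varphi\in\mathbf K\oplus\Gamma$. It is *complete* if the converse holds. STT itself is the case $T=\emptyset$.

These are the directions used in [1]. Completeness always holds: $D_{\mu\to o}$ is closed under the modal operations, so the formulas validated in a Henkin model form a normal logic. In particular, $\models^T$ depends only on the logic that $\Gamma$ generates.

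For soundness it suffices to find frames inside a Henkin model $H$. An internal frame on $W$ interprets the constants $r$ in $H[W]$, and it validates the same formulas there as inside $H$.

## 3 A Logic That Denies Choice

The intended frames fall into blocks. Each block contains a well-ordered set and some points that describe subsets of it. The last axiom says that no set matches a description in every block at once.

**Definition 2 (The logic $\Lambda$).** The indices are $u,c,\ell,0,1$. Put
$$B=\Diamond_0\top,\qquad A=\neg B,\qquad m(p)=p\wedge\neg\Diamond_\ell p,\qquad \sigma(p)=\Diamond_c(B\wedge\Box_0\neg p\wedge\Box_1p).$$
$\Lambda$ is the least normal logic containing the following axioms.

- **(A1)** $p\to\Diamond_rp$ and $\Diamond_rp\to\Box_r\Diamond_rp$ for $r\in\{u,c\}$; and $\Diamond_cp\to\Diamond_up$.
- **(A2)** $\Diamond_\ell p\to A\wedge\Diamond_c(A\wedge p)$; $\ \Diamond_kp\to B\wedge\Diamond_c(A\wedge p)$ for $k\in\{0,1\}$; and $\Diamond_cB$.
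- **(A3)** $A\wedge p\wedge\Diamond_c(A\wedge q)\to q\vee\Diamond_\ell q\vee\Diamond_c(q\wedge\Diamond_\ell p)$.
- **(A4)** $\Diamond_\ell p\to\Diamond_\ell\, m(p)$.
- **(A5)** $\neg(\Diamond_0\,m(p)\wedge\Diamond_1\,m(p))$.
- **(A6)** $\Diamond_u\neg\sigma(p)$.

We speak of $A$-points and $B$-points, and we call the $R_c$-classes *blocks*. Axioms (A1)–(A3) are Sahlqvist formulas with the following first-order correspondents.

- **(C1)** $R_u$ and $R_c$ are equivalence relations, and $R_c\subseteq R_u$.
- **(C2)** $R_\ell$ leads from $A$-points to $A$-points, and $R_0,R_1$ lead from $B$-points to $A$-points, always within a block. Every block contains a $B$-point.
- **(C3)** Distinct $A$-points of a block are related by $R_\ell$ in at least one direction.

A set $X$ *separates* a $B$-point $b$ if $R_1(b)\subseteq X$ and $R_0(b)\cap X=\emptyset$. Thus $\sigma(p)$ holds throughout a block if $p$ separates one of its $B$-points, and fails throughout it otherwise.

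**Lemma 2 $(*)$.** *A frame validates $\Lambda$ if and only if it satisfies (C1), (C2) and the following conditions.*

- **(C4)** *The converse of $R_\ell$ strictly well-orders the $A$-points of each block.*
- **(C5)** *$R_0(b)\cap R_1(b)=\emptyset$ for every $b$.*
- **(C6)** *For every set $X$, each $R_u$-class contains a block in which $X$ separates no $B$-point.*

**Proof:** (A4) is Löb's axiom. It is valid exactly when $R_\ell$ is transitive and each nonempty set has a member with no $R_\ell$-successor in that set. Given (C1) and (C2), axioms (A3) and (A4) therefore amount to (C4).

Under (C4), $m(p)$ holds at no more than one $A$-point of a block. It holds at $a$ when $p$ denotes $\{a\}$. Hence (A5) amounts to (C5). Finally, (C6) restates (A6). $\Box$

**Example 1.** $\Lambda$ is consistent. Take a single block $\omega\cup\{b\}$. Let $nR_\ell n'$ hold when $n'<n$, let $R_0(b)$ be the even numbers, and let $R_1(b)$ be the odd numbers. This frame validates (A1)–(A5). The finite and cofinite sets are closed under the modal operations, and none of them separates $b$. They therefore form a nontrivial algebra for $\Lambda$.

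**Lemma 3 $(*)$.** *If PW holds, then no frame validates $\Lambda$.*

**Proof:** Suppose a frame on $W$ does. Let $K$ be a well-ordered set that does not inject into $W$, and fix a well-ordering of $\mathcal P(K)$. For each block $C$ there is a unique isomorphism $h_C$ from its $A$-points onto an initial segment of $K$.

Let $Y_C$ be the least of the sets $h_C[R_1(b)]$, where $b$ ranges over the $B$-points of $C$. Put $X=\bigcup_C h_C^{-1}[Y_C]$. Every block $C$ has a $B$-point $b$ with $X\cap C=R_1(b)$. By (C2) and (C5), $X$ separates $b$. This contradicts (C6). $\Box$

## 4 Soundness and Completeness of the Embedding

We first extract a finite structure from the canonical model. We then use a failure of PW to expand it into a frame for $\Lambda$. In this section "reflexive" and "irreflexive" refer to $R_\ell$. The members of $R_0(b)\cap R_1(b)$ are called the *common successors* of $b$.

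**Definition 3 (Diagram).** A *diagram against $\varphi$* is a finite Kripke model in which $\varphi$ is false at some point and the following conditions hold.

- **(D1)** (C1)–(C3) hold, $R_u$ is universal, and $R_\ell$ is transitive.
- **(D2)** If a subformula $\Diamond_\ell\xi$ of $\varphi$ is true at $w$, then $\xi$ is true at an irreflexive $R_\ell$-successor of $w$.
- **(D3)** Every common successor of a $B$-point is reflexive.
- **(D4)** In some block $C^*$, every $B$-point has a common successor.

**Lemma 4.** *If $\varphi\notin\Lambda$ has $n$ distinct subformulas, then there is a diagram against $\varphi$ with $O(n^3)$ points.*

**Proof:** We work in the canonical model of $\Lambda$. It satisfies (C1)–(C3) by Sahlqvist's theorem. Its relation $R_\ell$ is transitive, because Löb's axiom yields the transitivity axiom. Fix a point $w_0$ with $\varphi\notin w_0$.

*Common successors are reflexive.* Let $a$ be a common successor of $b$, and let $\theta\in a$. By (A5), $m(\theta)\notin a$, so $\Diamond_\ell\theta\in a$. Since $\theta$ was arbitrary, $aR_\ell a$.

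*The block $C^*$.* Given formulas $\theta_1,\theta_2$, put
$$\theta=(\sigma(\theta_1)\wedge\theta_1)\vee(\neg\sigma(\theta_1)\wedge\theta_2).$$
This formula agrees with $\theta_1$ on the blocks where $\sigma(\theta_1)$ holds, and with $\theta_2$ on all other blocks. Hence $\sigma(\theta)$ is equivalent to $\sigma(\theta_1)\vee\sigma(\theta_2)$. By iteration and (A6), $w_0$ contains
$$\Diamond_u(\neg\sigma(\theta_1)\wedge\dots\wedge\neg\sigma(\theta_j))$$
for all $\theta_1,\dots,\theta_j$. So $w_0$ has an $R_u$-successor that contains $\neg\sigma(\theta)$ for every $\theta$. Let $C^*$ be its block.

Let $b$ be a $B$-point of $C^*$, and consider the set $\{\xi:\Box_0\xi\in b\}\cup\{\xi:\Box_1\xi\in b\}$. If it were inconsistent, some $\theta$ would satisfy $\Box_1\theta\in b$ and $\Box_0\neg\theta\in b$. Then $\sigma(\theta)$ would hold in $C^*$, which is false. So the set is consistent, and $b$ has a common successor.

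*Selection.* We select points in four steps.

1. Select $w_0$, a point of $C^*$, and a witness for each subformula $\Diamond_u\xi\in w_0$.
2. In each block met in step 1, select a $B$-point and a witness for each subformula $\Diamond_c\xi$ true in that block.
3. For each selected $B$-point $b$, select an $R_0$-successor and a witness for each subformula $\Diamond_0\xi$ or $\Diamond_1\xi$ in $b$. If $b\in C^*$, also select a common successor.
4. In each block met in step 1, and for each subformula $\Diamond_\ell\xi$, select the $A$-point containing $m(\xi)$, if there is one. It is unique by (C3).

Steps 2–4 add no blocks, and steps 3 and 4 add only $A$-points. The selected set $N$ has $O(n^3)$ points. Restrict the canonical model to $N$. By step 3, its $B$-points remain $B$-points, and (D1), (D3) and (D4) follow.

Suppose a subformula $\Diamond_\ell\xi$ belongs to $w\in N$. By (A4), $w$ has an $R_\ell$-successor containing $m(\xi)$. This successor is irreflexive and was selected in step 4. Steps 1–3 provide witnesses for the other diamonds. By induction, a subformula is true at $w$ in the restricted model if and only if it belongs to $w$. Thus (D2) holds and $\varphi$ is false at $w_0$. $\Box$

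The next construction replaces reflexive points by chains, as in Segerberg's bulldozing [16]. It also multiplies the $B$-points, so that separating one of them amounts to making a choice.

**Lemma 5 $(*)$.** *If PW fails and there is a diagram against $\varphi$, then some frame validates $\Lambda$ and refutes $\varphi$.*

**Proof:** Let $L$ be a well-ordered set such that $\mathcal P(L)$ is not well-orderable. Let $I$ be the set of nonempty subsets of $\mathcal P(L)$. By Zermelo's theorem, $I$ has no choice function.

Extend $L$ by two new elements $e_0,e_1$ to a well-ordered set $(L^+,<)$. For $Y\subseteq L$, let $\chi_Y:L^+\to\{0,1\}$ be the characteristic function of $Y\cup\{e_1\}$. Thus $\chi_Y(e_k)=k$.

Let $N$ be the diagram. By (D1), the $A$-points of each block admit a strict linear order $\lhd$ such that $v\lhd w$ implies $wR_\ell v$. For $w\in N$ and $i\in I$, put
$$E(w,i)=\begin{cases}\{e_0\}&\text{if $w$ is an irreflexive $A$-point,}\\ L^+&\text{if $w$ is a reflexive $A$-point,}\\ i&\text{if $w$ is a $B$-point.}\end{cases}$$
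All these sets are nonempty. The new frame has the points
$$W=\{(w,i,x):w\in N,\ i\in I,\ x\in E(w,i)\}.$$
The relation $R'_u$ is universal. The other relations hold only between points with the same second coordinate, as follows.

- $(w,i,x)\,R'_c\,(v,i,y)$ if and only if $wR_cv$.
- $(w,i,x)\,R'_\ell\,(v,i,y)$ if and only if $w,v$ are $A$-points of one block, and either $v\lhd w$, or $v=w$ and $y<x$.
- For $k\in\{0,1\}$, $(b,i,Y)\,R'_k\,(a,i,x)$ if and only if $bR_ka$ and, in case $a$ is a common successor of $b$, also $\chi_Y(x)=k$.

A variable is true at $(w,i,x)$ when it is true at $w$.

*The frame refutes $\varphi$.* The projection onto $N$ preserves all five relations.

Conversely, let $r\in\{u,c,0,1\}$ and $wR_rv$. Then every point over $w$ has an $R'_r$-successor over $v$. The only case that needs an argument is that of $r=k\in\{0,1\}$ and a common successor $v$. There $v$ is reflexive by (D3), and $(v,i,e_k)$ serves.

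Now let $wR_\ell v$ with $v$ irreflexive. Then $v\ne w$. Also $w\lhd v$ is impossible, since it would give $vR_\ell wR_\ell v$. Hence $v\lhd w$, and every point over $w$ has an $R'_\ell$-successor over $v$.

By (D2) and induction, each subformula of $\varphi$ has the same truth value at $(w,i,x)$ as at $w$. So $\varphi$ is refuted.

*The frame validates $\Lambda$.* By the preceding observations, its $B$-points are exactly the points over $B$-points. Conditions (C1), (C2) and (C5) are then immediate. The $A$-points of a block form a finite ordered sum of well-orderings, so (C4) holds.

Suppose (C6) fails, so that some $X\subseteq W$ separates a $B$-point in every block. For $i\in I$ and reflexive $a\in C^*$, put
$$X_{a,i}=\{x\in L:(a,i,x)\in X\}.$$
Fix $i$. The set $X$ separates some $(b,i,Y)$ with $b\in C^*$ and $Y\in i$. By (D4), $b$ has a common successor $a$. For $x\in L$, the point $(a,i,x)$ is an $R'_1$-successor of $(b,i,Y)$ if $x\in Y$, and an $R'_0$-successor otherwise. Therefore $X_{a,i}=Y\in i$.

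We can thus define $f(i)=X_{a,i}$, where $a$ is the $\lhd$-least reflexive point of $C^*$ with $X_{a,i}\in i$. Then $f$ is a choice function for $I$, a contradiction. So (C6) holds, and Lemma 2 applies. $\Box$

**Theorem 1 (Soundness and completeness).** *The embedding into STT is sound and complete for $\Lambda$: for every formula $\varphi$,*
$$\varphi\in\Lambda\quad\text{if and only if}\quad\Lambda\models^{\emptyset}\varphi .$$
*However, $\Lambda$ has no Kripke frame, and $\Lambda\models^{\mathsf{AC}}\bot$.*

**Proof:** Completeness was noted in Section 2.2. Let $\varphi\notin\Lambda$, and let $H$ be a model from Lemma 1. By Lemma 4 there is a diagram against $\varphi$. Applied inside $H$, Lemma 5 gives an internal frame on a set $W$ that validates $\Lambda$ and refutes $\varphi$. The model $H[W]$ shows that $\Lambda\not\models^\emptyset\varphi$.

The last two claims are Lemma 3, read in ZFC and inside the Henkin models of $\mathsf{AC}$. $\Box$

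**Corollary 1.** *$\Lambda$ is coNP-complete.*

**Proof:** A non-theorem has a diagram of polynomial size, and diagrams can be checked in polynomial time. Conversely, a diagram against $\varphi$ gives $\Lambda\not\models^\emptyset\varphi$ as in the last proof, so $\varphi\notin\Lambda$. For hardness, note that the modality-free theorems of a consistent normal logic are exactly the tautologies. $\Box$

**Theorem 2 (Incompleteness and choice).** *ZF proves that the following are equivalent:*

1. *the axiom of choice holds;*
2. *$\Lambda$ has no Kripke frame;*
3. *$\Lambda$ is Kripke incomplete.*

**Proof:** Lemma 3 gives (1)⇒(2), and Example 1 gives (2)⇒(3). Lemma 4 is an arithmetical statement, so it is also a theorem of ZF. If choice fails, then PW fails by Rubin's theorem, and Lemmas 4 and 5 make $\Lambda$ Kripke complete. $\Box$

## 5 Extensions of Simple Type Theory

In type theory PW is weaker than $\mathsf{AC}$, since it holds in the usual permutation models [11, Ch. 9]. We now show that it nevertheless accounts for all propositional modal consequences of choice. The next proof uses Hartogs's lemma in the way Rubin's does.

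**Lemma 6 $(*)$.** *Assume PW. If a frame refutes $\varphi$, then it has a well-orderable bounded morphic image that refutes $\varphi$.*

**Proof:** Let $X_1,\dots,X_n\subseteq W$ be the values of the variables of $\varphi$ under a refuting valuation. Let $K$ be a well-ordered set that does not inject into $\mathcal P(W)$. Fix a well-ordering of $\mathcal P(K)$.

We define sets $Z_\alpha\subseteq W$ by recursion on $\alpha\in K$. At stage $\alpha$, put
$$s_\alpha(w)=\{\beta<\alpha:w\in Z_\beta\}.$$
The *candidates* at this stage are $X_1,\dots,X_n$ and the sets $\Diamond_r\,s_\alpha^{-1}(\{Y\})$, for each index $r$ and each $Y\subseteq K$. They are listed along a fixed well-ordering, since there are finitely many indices $r$. Let $Z_\alpha$ be the first candidate that is not a union of fibres of $s_\alpha$. If there is none, stop.

Each earlier $Z_\beta$ is a union of fibres of $s_\alpha$, so the sets $Z_\alpha$ are distinct. By the choice of $K$, the recursion stops at some $\alpha$. Put $s=s_\alpha$ and $W'=s[W]$. As a subset of $\mathcal P(K)$, the set $W'$ is well-orderable. Let $R'_r$ be the image of $R_r$ under $s$.

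If $s(w)\,R'_r\,Y$, then the fibre of $w$ meets $\Diamond_r\,s^{-1}(\{Y\})$. This set is a union of fibres, so it contains $w$. Hence $s$ is a bounded morphism. Each $X_j$ is also a union of fibres, so the valuation passes to $W'$ and refutes $\varphi$ there. $\Box$

**Definition 4 (Stable extension).** A set $T$ of sentences without non-logical constants is *stable* if, for every Henkin model $H$ of $T$ and every nonempty internal set $W$, the model $H[W]$ also satisfies $T$.

The empty set is stable. So are the axiom of infinity for $\iota$ and the schemes of description, dependent choice, prime ideals and choice, asserted at all types. Indeed, the sets of $H[W]$ are represented by internal sets of $H$ with the same subsets, and in $H[W]$ every functional relation is the graph of a function. Unions of stable sets are stable.

**Theorem 3 (The boundary of soundness).** *For stable $T$ the following are equivalent:*

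1. *the embedding into $T$ is not sound for $\Lambda$;*
2. *PW holds in every Henkin model of $T$;*
3. *for all $\Gamma$ and $\varphi$ in any propositional language with finitely many boxes, $\Gamma\models^{\mathsf{AC}}\varphi$ implies $\Gamma\models^T\varphi$;*
4. *$\Lambda\models^T\bot$.*

**Proof:** (1)⇒(2). Suppose PW fails in a model $H$ of $T$. The proof of Theorem 1 applies to $H$, and its countermodels $H[W]$ satisfy $T$ by stability. So the embedding is sound.

(2)⇒(3). Let $H$ be a model of $T$ whose frame validates $\Gamma$ and refutes $\varphi$. Apply Lemma 6 inside $H$. Bounded morphic images preserve validity, so we obtain a frame on a well-orderable set $W'$ that validates $\Gamma$ and refutes $\varphi$.

Consider $H[W',W']$. Each of its function domains is a set of subsets of a product of two earlier domains. By PW and induction on types, all its domains are well-orderable inside $H$. Taking least elements, we see that it satisfies $\mathsf{AC}$. Hence $\Gamma\not\models^{\mathsf{AC}}\varphi$.

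(3)⇒(4) follows from Theorem 1, and (4)⇒(1) from Example 1. $\Box$

Together with Lemma 1 this gives the following.

**Corollary 2.** *The embedding remains sound and complete for $\Lambda$ when STT is extended by infinity, description, and either dependent choice or the Boolean prime ideal theorem.*

## 6 Reduction to a Single Box

Every consistent normal monomodal logic has a Kripke frame [15], so choice cannot make its embedded axioms inconsistent. It can still destroy soundness. We use a form of the simulation of Thomason [18] and of Kracht and Wolter [14], and give the details to show that it needs no choice.

**Theorem 4 (One box).** *There is a finitely axiomatized, coNP-complete normal monomodal logic $\Lambda^s$ with the following properties:*

1. *the embedding into STT is sound and complete for $\Lambda^s$;*
2. *$\Lambda^s\models^{\mathsf{AC}}\Box\bot$, although $\Box\bot\notin\Lambda^s$;*
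3. *ZF proves that $\Lambda^s$ is Kripke incomplete if and only if the axiom of choice holds.*

**Proof:** Renumber the five indices as $1,\dots,5$. For a frame $F$ on $W$, let $F^s$ be the monomodal frame on $W\times\{0,\dots,5\}$ with these arrows, where $1\le k\le5$:
$$(w,k)\to(w,k-1),\qquad(w,1)\to(w,5),\qquad(w,k)\to(v,k)\ \text{ if }wR_kv.$$
Layer $k$ is defined by the formula $\gamma_k$, where $\gamma_0=\Box\bot$ and $\gamma_k=\Diamond\gamma_{k-1}\wedge\neg\gamma_{k-1}$.

Write $\langle k\rangle\xi$ for $\Diamond(\gamma_k\wedge\xi)$. For $k\geq1$, put $\mathsf{out}_k=\langle5\rangle\cdots\langle k\rangle$ and $\mathsf{back}_k=\langle k-1\rangle\cdots\langle1\rangle$, with $\mathsf{back}_1$ empty. Let $\xi^s$ result from $\xi$ by replacing each $\Diamond_k$ with $\mathsf{out}_k\langle k\rangle\mathsf{back}_k$. The axioms of $\Lambda^s$ are:

- **(S1)** exactly one of $\gamma_0,\dots,\gamma_5$ holds; $\ \gamma_1\to\Diamond\gamma_5$; and $\gamma_k\to\neg\Diamond\gamma_j$ whenever $j\notin\{k,k-1\}$ and $(k,j)\neq(1,5)$;
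- **(S2)** $\gamma_k\wedge\langle j\rangle p\wedge\langle j\rangle q\to\langle j\rangle(p\wedge q)$ for $j\ne k$;
- **(S3)** $\gamma_k\wedge p\to\mathsf{back}_k\,\mathsf{out}_k\,p$ for $k\ge1$;
- **(S4)** $\gamma_1\to\alpha^s$ for each axiom $\alpha$ of $\Lambda$.

If $F$ validates $\Lambda$, then $F^s$ validates $\Lambda^s$.

*The frames of (S1)–(S3).* Let $G$ validate these Sahlqvist axioms, and suppose that some point of $G$ has a successor. Then its layer 1 is nonempty. For $w$ in layer 1, let $w^0$ be its unique successor in layer 0, and for $k\ge1$ let $w^k$ be the unique point reached along $\mathsf{out}_k$. By (S3), $w^1=w$, and $w\mapsto w^k$ is a bijection onto layer $k$ for $k\ge1$.

Define a frame $G_s$ on layer 1 by letting $wR_kv$ hold when $w^k\to v^k$. Then $\xi^s$ holds at $w$ in $G$ exactly when $\xi$ holds at $w$ in $G_s$. The map $(w,k)\mapsto w^k$ is a bounded morphism from $(G_s)^s$ to $G$.

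If $G$ also validates (S4), then $G_s$ validates $\Lambda$. By Lemma 3, PW therefore implies that every frame for $\Lambda^s$ validates $\Box\bot$.

*Translating back.* For monomodal $\varphi$, define formulas $\varphi_0,\dots,\varphi_5$ in variables $p_0,\dots,p_5$, with six new variables for each variable $p$. The translations commute with the Boolean connectives, and
$$(\Diamond\xi)_0=\bot,\qquad(\Diamond\xi)_1=\xi_0\vee\xi_5\vee\Diamond_1\xi_1,\qquad(\Diamond\xi)_k=\xi_{k-1}\vee\Diamond_k\xi_k\quad(k\ge2).$$
Let $p$ hold at $(w,k)$ exactly when $p_k$ holds at $w$. Then $\varphi$ holds at $(w,k)$ in $F^s$ exactly when $\varphi_k$ holds at $w$ in $F$.

We claim that if $\varphi\notin\Lambda^s$, then $\varphi_k\notin\Lambda$ for some $k$. Let $\varphi$ fail at a point $z$ of the canonical model of $\Lambda^s$, whose frame $G$ validates (S1)–(S3). If $z$ has no successor, then $\varphi_0$ is a modality-free non-tautology, and we are done.

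Otherwise $z=w^k$ for some $w$ and some $k\ge1$. On $G_s$, let $p_j$ hold at $v$ when $p\in v^j$. This set is defined on layer 1 by $\mathsf{out}_j\,p$, or by $\langle0\rangle p$ if $j=0$. Hence every substitution instance of an axiom $\alpha$ of $\Lambda$ is equivalent on layer 1 to a substitution instance of $\alpha^s$, and is true there by (S4). So $\Lambda$ is true throughout this model, while $\varphi_k$ fails at $w$. This proves the claim.

*The three properties.* If PW fails and $\varphi_k\notin\Lambda$, then Lemmas 4 and 5 give a frame $F$ for $\Lambda$ that refutes $\varphi_k$. The frame $F^s$ then validates $\Lambda^s$ and refutes $\varphi$. Read inside a model from Lemma 1, this proves (1). It also shows that
$$\varphi\in\Lambda^s\quad\text{if and only if}\quad\varphi_0,\dots,\varphi_5\in\Lambda .$$
Since $(\Box\bot)_1$ is equivalent to $\bot$, we get $\Box\bot\notin\Lambda^s$, and (2) follows.

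The formulas $\varphi_k$ have linearly many distinct subformulas in the length of $\varphi$, so the proof of Corollary 1 gives coNP-completeness.

Finally, the displayed equivalence is arithmetical, and the arguments about frames used no choice. Thus ZF proves that $\Lambda^s$ is Kripke complete exactly when PW fails. Rubin's theorem gives (3). $\Box$

## 7 Conclusion

Kripke completeness is not the limit of the embedding of modal logics in simple type theory. Without choice, the embedding is sound and complete for a finitely axiomatized, coNP-complete logic that has no frames in ZFC. Provers with and without choice can therefore disagree about the consistency of purely propositional modal axioms. Among stable extensions of STT, soundness for this logic is lost exactly when PW becomes provable, and at that point every propositional modal consequence of choice is available.

Our results do not cover the first-order extension of $\Lambda$. We also leave open whether incompleteness can be equivalent to choice for a finitely axiomatized transitive monomodal logic, or for a superintuitionistic one.
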